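# Computation of the ℓ₁ Estimator from an Expected O(n² + n log m) Huber Problems in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar proved that a variant of the Madsen-Nielsen algorithm computes the linear ℓ₁ estimator from finitely many Huber M-estimators, without rank or nondegeneracy assumptions. We give a randomized variant that needs an expected O(n² + n log m) Huber problems for m observations and n unknowns, whatever the real data. Arithmetic is exact, each Huber problem is solved exactly, and only linear algebra and sampling are used between these problems. Some of the problems have auxiliary data: they have either at most n unknowns and m + 1 observations, or O(n² log 2n) unknowns and observations. If no problem may have more than n + 1 unknowns, an expected O(n⁴ log 2n · log m) problems suffice. We do not bound the work inside a Huber problem.

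*Keywords:* Multiple linear regression, the ℓ₁ estimator, Huber's M-estimator, continuation, randomized algorithms.

## 1 Introduction

We study the regression model with residuals

$$r(x)=A^Tx-b, \tag{1}$$

where $A\in\mathbb R^{n\times m}$ has columns $a_1,\dots,a_m$, $b\in\mathbb R^m$ and $m>n\ge1$. An ℓ₁ estimator is a solution of

[L1]
$$\text{minimize}\quad G(x)=\|r(x)\|_1 .$$

For $\gamma>0$, a Huber M-estimator [9] is a minimizer of

$$G_\gamma(x)=\sum_{i=1}^m\phi(r_i(x),\gamma),\qquad 
\phi(t,\gamma)=\begin{cases}t^2/(2\gamma)&\text{if }|t|\le\gamma,\\ |t|-\gamma/2&\text{if }|t|\ge\gamma.\end{cases}\tag{2}$$

By a *Huber problem* we mean the task of finding some minimizer of a function of the form (2), for given data of any size. The Newton method of Madsen and Nielsen [14], in the form given by Chen and Pınar [4], does this finitely without a rank assumption.

Clark and Osborne [5], Madsen and Nielsen [15], and Li and Swetits [12] reach an ℓ₁ estimator by letting $\gamma$ decrease. Their finiteness proofs need uniqueness, nondegeneracy or full rank. Pınar [17, Theorem 6] removed these assumptions. His proof waits until $\gamma$ falls below a threshold determined by the data, so it gives no bound in terms of $m$ and $n$. For rational data one can compute a sufficiently small $\gamma$ from the encoding length, but this is not available for real data.

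The purpose of this paper is to replace finiteness by a bound that depends only on the dimensions and is logarithmic in the number of observations. We count exact arithmetic operations, comparisons and random choices, and we assume that each Huber problem is solved exactly. For arbitrary real $A$ and $b$ we prove the following.

- An ℓ₁ estimator and a dual solution can be computed from an expected $O(n^2+n\log m)$ Huber problems (Theorem 1). An expected $O(n\log m)$ of them have the original data. The others are auxiliary, and have either at most $n$ unknowns and $m+1$ observations, or $O(n^2\log 2n)$ unknowns and observations.
- If every Huber problem must have at most $n+1$ unknowns and $O(m)$ observations, an expected $O(n^4\log 2n\,\log m)$ problems suffice (Theorem 2).

In both cases the remaining work is $O(mn^2\log 2n+n^5\log^2 2n)$ operations per Huber problem. For large $m$ this is within a factor $O(\log 2n)$ of the usual cost of forming one Newton matrix.

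The limits on size and on the remaining work are part of the result. One Huber problem with order $m$ unknowns can encode the optimality conditions of [L1]. Also, linear programming is now known to be strongly polynomial [16], and the algorithm of Li, Tang and Fang [13] solves [L1] in $O(m^{50})$ operations with no Huber problem at all. For fixed $n$, Zemel [20] solves [L1] in linear time, with a constant that grows at least exponentially in $n$. We call no linear programming solver.

Several ingredients are borrowed. Fixing variables from an approximate solution goes back to Tardos [19], and screening by the duality gap is used in [7]. Portnoy and Koenker [18] aggregate observations whose signs are predicted. Random fits to minimal subsets appear in [8], and our reweighting is Clarkson's [6]. Clarkson's method does not apply directly, because [L1] is a linear program in $m+n$ variables. Our contribution is a rule for $\gamma$ under which every M-estimator ends the computation, justifies a reweighting step, or fixes signs. The progress made by fixing signs is measured by the number of bases among the undecided observations.

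Section 2 collects properties of the two estimators, and Section 3 recalls the algorithm of [17]. Section 4 derives the rule for $\gamma$. Section 5 states the new algorithm and proves the two theorems.

## 2 Properties

### 2.1 The ℓ₁ Estimator

Let $G^*$ be the optimal value of [L1]. The dual problem is

[D1]
$$\max\ -b^Ty\quad\text{s.t.}\quad Ay=0,\quad -\mathbf 1\le y\le\mathbf 1 .$$

If $Ay=0$, then $y^Tr(x)=-b^Ty$ for every $x$. For the analysis we fix an optimal vertex $y^*$ of [D1]. Thus

$$y^{*T}r(x)=G^*\quad\text{for all }x. \tag{3}$$

The set $K=\{i:|y_i^*|<1\}$ has at most $n$ elements. The algorithm knows neither $y^*$ nor $K$.

### 2.2 The Huber M-Estimator

Let $x_\gamma$ be an M-estimator, and let $y_\gamma$ be obtained by truncating each component of $r(x_\gamma)/\gamma$ to $[-1,1]$. Stationarity gives $Ay_\gamma=0$. The vector $y_\gamma$ is the unique maximizer of $-b^Ty-\frac\gamma2y^Ty$ under the constraints of [D1] (see [17, Section 2.2]). Hence it is the same for all M-estimators with this $\gamma$.

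We also use that, for $s=\pm1$,

$$\phi(t,\gamma)\ge st-\gamma/2,\quad\text{with equality if }st\ge\gamma. \tag{4}$$

### 2.3 Connections between the Two Estimators

Each number $|r_i(x_\gamma)|-(y_\gamma)_i\,r_i(x_\gamma)$ lies in $[0,\gamma]$. Summing, and using (3) and weak duality, we get

$$\sum_{i=1}^m\big(|r_i(x_\gamma)|-y_i^*r_i(x_\gamma)\big)=G(x_\gamma)-G^*\le m\gamma. \tag{5}$$

Call a sign $s_i=\pm1$ *safe* if $s_iy_i^*>1-1/m$.

**Lemma 1** *Let $\tau>0$ and $\gamma=\tau/m^2$.*

*(a) If $|r_i(x_\gamma)|>\tau$, then the sign of $r_i(x_\gamma)$ is safe.*

*(b) If $s_i$ is safe, then $s_ir_i(x_\gamma)\ge-\tau$.*

*Proof:* The terms of the sum in (5) are nonnegative, so each is at most $\tau/m$. If $r_i(x_\gamma)$ has sign $s$, the $i$th term is $|r_i(x_\gamma)|(1-sy_i^*)$. This gives (a). If $s$ is opposite to a safe sign, the term is at least $|r_i(x_\gamma)|$. This gives (b). □

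## 3 The Madsen-Nielsen Algorithm and Its Finite Variant

The algorithm of [17] computes $x_\gamma$ and extrapolates it linearly to $\gamma=0$. If the extrapolated point annihilates the small residuals, the algorithm either stops or follows the path of M-estimators to the next change of sign vector. Otherwise it reduces $\gamma$, for instance by a fixed factor $\beta\in(0,1)$, and solves a new Huber problem. With a fixed factor, the number of Huber problems is unbounded even in fixed dimensions.

**Example 1** Let $r(x)=(x,\,x-\varepsilon,\,x-1)^T$ with $0<\varepsilon<1/2$. For $\varepsilon<\gamma\le1/2$ the M-estimator is $x_\gamma=(\gamma+\varepsilon)/2$, and the first two residuals are small. The extrapolated point $\varepsilon/2$ annihilates neither of them. Starting from $\gamma=1/2$, at least $\log(1/2\varepsilon)/\log(1/\beta)$ reductions are therefore needed.

We keep the alternation between computing an M-estimator and reducing $\gamma$. We change the reduction rule and the way a candidate solution is produced.

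## 4 Further Results

### 4.1 Linear Inequalities as Huber Problems

A *flat* is a nonempty affine subspace. Minimizing a function of the form (2) over a flat $F$ is a Huber problem with $\dim F$ unknowns.

**Lemma 2** *Let $c_1,\dots,c_p$ be affine functions whose sum is constant on a flat $F$. One Huber problem with $p$ observations and $\dim F$ unknowns yields either a point of $F$ at which all $c_i\ge0$, or a vector $\lambda\ge0$ with $\sum_i\lambda_ic_i=-1$ on $F$.*

*Proof:* Let $x$ minimize $\sum_i\phi(c_i(\cdot)+1,1)$ over $F$. Let $y_i$ be $c_i(x)+1$ truncated to $[-1,1]$, and put $\lambda_i=1-y_i\ge0$. Then $\lambda_i>0$ exactly when $c_i(x)<0$.

By stationarity, $\sum y_ic_i$ is constant on $F$. Hence so is $\sum\lambda_ic_i$. Its value at $x$ is negative unless all $c_i(x)\ge0$, and in the negative case we rescale $\lambda$. □

The next lemma uses the classical device of writing a linear program and its dual as one system of inequalities.

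**Lemma 3** *Let $f_1,\dots,f_p$ be affine functions on $\mathbb R^k$. A minimizer of $\max_i|f_i|$ can be obtained from one Huber problem with $4p+1$ observations and at most $2p+k$ unknowns.*

*Proof:* Put $t_0=\max_i|f_i(0)|$. In the variables $(x,t,\omega^+,\omega^-)$, consider the flat

$$\sum_i(\omega_i^++\omega_i^-)=1,\qquad \sum_i(\omega_i^+-\omega_i^-)\nabla f_i=0,\qquad \sum_i(\omega_i^+-\omega_i^-)f_i(0)=t,$$

and the inequalities

$$\omega_i^\pm\ge0,\qquad t\pm f_i(x)\ge0,\qquad 2p(t_0-t)\ge0 .$$

Their left-hand sides have the constant sum $1+2pt_0$. By linear programming duality the system has a solution, and Lemma 2 finds one. For this solution and any $x'$,

$$\max_i|f_i(x')|\ge\sum_i(\omega_i^+-\omega_i^-)f_i(x')=t\ge\max_i|f_i(x)|. \qquad\square$$

### 4.2 Certificates

Suppose that $\{1,\dots,m\}$ is divided into a set $D$ of *decided* indices, each with a safe sign $s_i$, and a set $U$ of *undecided* indices. Given a number $\theta$, put

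$$c_i=s_ir_i\ \ (i\in D),\qquad \ell=\sum_{i\in D}c_i,\qquad c_0=\theta-\ell,\qquad L=\{x:r_j(x)=0\text{ for all }j\in U\}.$$

Write $D_0=D\cup\{0\}$. We use two kinds of certificate for the system $c_i\ge0$ $(i\in D_0)$ on $L$.

- *Type I* is a vector $\lambda\ge0$ with $\sum_{D_0}\lambda_ic_i=-1$ on $L$. If $L=\emptyset$ we take $\lambda=0$.
- *Type II* is a point $\bar x\in L$ together with a vector $\lambda\ge0$. All $c_i(\bar x)$ are nonnegative, $c_0(\bar x)=0$, the sum $\sum_{D_0}\lambda_ic_i$ vanishes on $L$, and $\lambda_i>0$ exactly when $c_i(\bar x)=0$.

Type II is a form of strict complementarity. It implies $\theta=\ell(\bar x)=G(\bar x)\ge G^*$.

**Lemma 4** *Let $L\ne\emptyset$ and $\theta\le\min_LG$. One Huber problem yields either a certificate of type I or a solution of the system. In the second case, at most $\dim L$ further Huber problems yield a certificate of type II. All these problems have at most $m+1$ observations and $n$ unknowns.*

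*Proof:* The $c_i$, $i\in D_0$, sum to $\theta$, so Lemma 2 gives the first assertion. Every solution $\bar x$ has $\ell(\bar x)=G(\bar x)\ge\theta$, and hence $c_0(\bar x)=0$.

Given a solution $\bar x$, let

$$I=\{i\in D_0:c_i(\bar x)=0\},\qquad \sigma=\sum_{i\in I}c_i,\qquad F=\{x\in L:\sigma(x)=1\}.$$

If $F$ is empty, then $\sigma$ vanishes on $L$, and the indicator vector of $I$ completes the certificate. Otherwise apply Lemma 2 on $F$ to the functions $c_i$, $i\in I$.

Suppose it returns $\lambda$. Then $\sum_I(\lambda_i+1)c_i$ vanishes on the hyperplane $F$ of $L$ and at $\bar x\notin F$. It therefore vanishes on $L$, and the multipliers $\lambda_i+1$ complete the certificate.

Suppose it returns a point $x'$. Move $\bar x$ a short distance towards $x'$, so that the positive $c_i$ stay positive, and repeat. The new point is a solution, with zero set $\{i\in I:c_i(x')=0\}$. These functions vanish at $x'$, whereas $\sigma(x')=1$. So the dimension of the span of the restrictions $c_i|_L$, $i\in I$, has decreased. It is at most $\dim L$ initially, and $F$ is empty when it is zero. □

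### 4.3 Reduction of γ

The following lemma computes $\gamma$ from a certificate. It needs no bound on the conditioning of $A$.

**Lemma 5** *Given a certificate and a number $\kappa\ge1$, one can compute $\tau_0>0$ in $O(mn^2)$ operations with the following property. Let $0<\tau\le\tau_0$ and $\gamma=\tau/m^2$, and suppose that an M-estimator satisfies*

$$|r_j(x_\gamma)|\le\kappa\tau\quad\text{for all }j\in U. \tag{6}$$

*If the certificate has type I, then $\theta<G^*$. If it has type II, then $G(\bar x)+b^Ty_\gamma=0$, so that $\bar x$ solves [L1] and $y_\gamma$ solves [D1].*

*Proof:* Gaussian elimination gives $\mu\in\mathbb R^U$ such that

$$\sum_{i\in D_0}\lambda_ic_i+\sum_{j\in U}\mu_jr_j \tag{7}$$

is constant on $\mathbb R^n$, equal to $-1$ for type I and to $0$ for type II. Put $\Lambda=1+\|\lambda\|_1+\kappa\|\mu\|_1$.

Assume $\theta\ge G^*$, which is automatic for type II. Since $\ell\le G$, (5) gives $c_0(x_\gamma)\ge G^*-G(x_\gamma)\ge-\tau$. Together with Lemma 1(b),

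$$c_i(x_\gamma)\ge-\tau\quad\text{for all }i\in D_0. \tag{8}$$

*Type I.* Take $\tau_0=1/\Lambda$. By (6) and (8), the value of (7) at $x_\gamma$ is at least $-(\Lambda-1)\tau>-1$. This contradiction shows that $\theta<G^*$.

*Type II.* Let $E=\{i\in D_0:\lambda_i>0\}$; note that $0\in E$. For $i\in E$, (6), (7) and (8) give $-\tau\le c_i(x_\gamma)\le\Lambda\tau/\lambda_i$.

Let $\mathcal G$ consist of the functions $c_i$ $(i\in E)$ and $r_j$ $(j\in U)$. Every $g\in\mathcal G$ vanishes at $\bar x$ and satisfies

$$|g(x_\gamma)|\le M\tau,\qquad M=\max\Big\{\kappa,\ \max_{i\in E}\Lambda/\lambda_i\Big\}.$$

Choose $g_1,\dots,g_k\in\mathcal G$ whose gradients form a basis for the span of the gradients in $\mathcal G$. Choose vectors $h_1,\dots,h_k$ such that $\nabla g_u^Th_v$ is $1$ for $u=v$ and $0$ otherwise. Define

$$\tau_0=\min_{i\in D\setminus E}\ \frac{c_i(\bar x)}{1+M\sum_u|a_i^Th_u|}, \tag{9}$$

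with $\tau_0=1$ if $D\setminus E$ is empty. This number is positive and does not depend on $x_\gamma$.

Consider the point $x'=\bar x+\sum_ug_u(x_\gamma)h_u$. The functions $g_u$ agree at $x'$ and $x_\gamma$. Every function in $\mathcal G$ is a linear combination of them, so it also agrees at these two points. By (9), $c_i(x')\ge\tau\ge\gamma$ for $i\in D\setminus E$.

Since $c_0\in\mathcal G$, we have $\ell(x')=\ell(x_\gamma)$. Subtracting the terms with $i\in D\cap E$, we see that $\sum_{D\setminus E}c_i$ agrees at $x'$ and $x_\gamma$. Hence, by (4),

$$\sum_{i\in D\setminus E}\phi(r_i(x'),\gamma)=\sum_{i\in D\setminus E}\Big(c_i(x_\gamma)-\frac\gamma2\Big)\le\sum_{i\in D\setminus E}\phi(r_i(x_\gamma),\gamma).$$

All other terms of $G_\gamma$ agree at the two points. Thus $x'$ is an M-estimator too, and the uniqueness of $y_\gamma$ gives $(y_\gamma)_i=s_i$ for $i\in D\setminus E$.

These are exactly the indices with $r_i(\bar x)\ne0$, and $s_i$ is the sign of $r_i(\bar x)$. Therefore $G(\bar x)=y_\gamma^Tr(\bar x)=-b^Ty_\gamma$. □

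## 5 An Extension of the Madsen-Nielsen Algorithm

Lemma 5 leaves $\kappa$ and $\theta$ free. We choose $\kappa$ so that a failure of (6) is useful, and $\theta$ so that the conclusion $\theta<G^*$ is useful.

*Choice of $\kappa$.* A *basis* of $U$ is a subset $B$ such that the affine functions $r_i$, $i\in B$, form a basis of the span of $\{r_j:j\in U\}$. Their number, the *rank* of $U$, is at most $n+1$. Write $r_j=\sum_{i\in B}\alpha_{ji}r_i$ and put

$$\kappa(B)=\max\Big\{1,\ \max_{j\in U}\sum_{i\in B}|\alpha_{ji}|\Big\}.$$

We take $\kappa=\kappa(B)$ for a random basis $B$, drawn by the *down-up walk*. One step of this walk deletes a uniformly random element of the current basis. It then inserts a uniformly random element among those that restore a basis.

For a matroid of rank $k$ and any starting basis, $O(k\log 2k)$ steps bring the distribution within total variation distance $1/4$ of uniform [1]. Each step is one pivot on the array $(\alpha_{ji})$, so a draw costs $O(mn^2\log 2n)$ operations.

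*Choice of $\theta$.* For $i\in D$ put $f_i=\ell-2c_i$. When $L\neq\emptyset$, we take a subset $R\subseteq D$ and solve

[C]
$$\text{minimize}\quad\max\Big\{|\ell(x)|,\ \max_{i\in R}|f_i(x)|\Big\}\quad\text{over }x\in L$$

by Lemma 3. Let $\hat x$ be the solution found and $\theta$ its value, and put $V=\{i\in D:f_i(\hat x)>\theta\}$. Since $|\ell|\le G$ and $|f_i|\le G$, we have $\theta\le\min_LG$, as Lemma 4 requires.

Every index has a weight $w_i>0$, and $w(S)$ denotes the total weight of a set $S$. The set $R$ consists of $q=O(n^2\log 2n)$ independent draws from $D$, with probabilities proportional to the weights. If $D$ is empty, so is $R$.

The sets $\{i:f_i(x)>t\}$, for $(x,t)\in\mathbb R^{n+1}$, form a family of VC dimension at most $n+2$. For a family of VC dimension $d$, a sample of size $O((d/\varepsilon)\log(1/\varepsilon))$ meets every member of probability greater than $\varepsilon$, with probability at least $1/2$ [2]. The set $V$ is disjoint from $R$. So for a suitable constant in $q$,

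$$w(V)\le w(D)/(3n) \tag{10}$$

holds with probability at least $1/2$, whichever minimizer of [C] is returned.

The algorithm is as follows.

```
U ← {1,…,m};  D ← ∅;  τ ← 1;  w_i ← 1 for all i
loop
    if L is empty then
        θ ← G(0); use the type I certificate λ = 0
    else if a type II certificate has been found for this L then
        reuse it and its θ, with λ_i = 1 for the newly decided i
    else
        repeat  draw R, solve [C], form V  until (10) holds
        compute a certificate (Lemma 4)
    endif
    draw a basis B of U;  κ ← κ(B)
    compute τ_0 (Lemma 5);  τ ← min{τ_0, τ/2};  γ ← τ/m²
    compute an M-estimator x_γ of the original data, and y_γ
    if the certificate has type II and G(x̄) + bᵀy_γ = 0 then
        stop with x̄ and y_γ
    else if (6) fails then                              (fixing step)
        move to D every i ∈ U with |r_i(x_γ)| > τ,
        with s_i the sign of r_i(x_γ)
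    else                                                (doubling step)
        w_i ← 2w_i for all i ∈ V
    endif
end loop
```

By Lemma 1(a), all signs in $D$ are safe. Reusing a certificate is legitimate: if $L$ has not changed, the newly decided residuals vanish on $L$, so $\ell$ is unchanged on $L$ and the conditions of type II still hold.

By Lemma 5, a doubling step is reached only with a certificate of type I and with $\theta<G^*$. In that case $L\ne\emptyset$, because $G(0)\ge G^*$. So $\hat x$ and $V$ have been computed in the same iteration.

### 5.1 Finite Convergence

**Lemma 6** *There are at most $3n\ln m$ doubling steps.*

*Proof:* Consider a doubling step, and put $\delta_i=1-s_iy_i^*$ for $i\in D$. The signs are safe, so $0\le\delta_i<1/m$, and $\delta_i>0$ only if $i\in K$. Since $\hat x\in L$, (3) gives

$$G^*=\sum_{i\in D}(1-\delta_i)c_i(\hat x)=\Big(1-\frac12\sum_{i\in D}\delta_i\Big)\ell(\hat x)+\sum_{i\in D}\frac{\delta_i}2f_i(\hat x).$$

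The right-hand side is a convex combination, and $\ell(\hat x)\le\theta<G^*$. Hence $f_i(\hat x)>\theta$ for some $i\in K\cap D$. In other words, $V$ meets $K$.

After $k$ doubling steps, some index in $K$ therefore has weight at least $2^{k/n}$. By (10), the total weight is at most $m(1+1/(3n))^k\le me^{k/(3n)}$. Thus $k(\ln2-1/3)\le n\ln m$, and $\ln 2-1/3>1/3$. □

Call an iteration *good* if $\kappa(B')\le\kappa$ for at least half of the bases $B'$ of the current set $U$. A uniformly random basis makes the iteration good with probability at least $1/2$. So every iteration is good with probability at least $1/4$, conditionally on all that precedes the draw of $B$.

**Lemma 7** *At most $(n+1)(1+\log_2m)$ good iterations end with a fixing step.*

*Proof:* Let $\nu(U)$ be the number of bases of $U$, so that $1\le\nu(U)\le m^{n+1}$. If $U'\subseteq U$, every basis of $U'$ extends to a basis of $U$, and it is the intersection of that basis with $U'$. Hence $\nu(U')\le\nu(U)$, and $\nu$ never increases during the algorithm.

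In a fixing step, $|r_j(x_\gamma)|>\kappa\tau$ for some $j\in U$. For every basis $B'$,

$$|r_j(x_\gamma)|\le\kappa(B')\max_{i\in B'}|r_i(x_\gamma)|.$$

So every basis with $\kappa(B')\le\kappa$ contains an index that is moved to $D$.

If the rank of $U$ does not drop, the bases of the new set are the old bases that have lost no index. In a good iteration, $\nu$ is then at least halved. The rank drops at most $n+1$ times, and $\nu$ can be halved at most $(n+1)\log_2m$ times. □

**Theorem 1** *Let $A$ and $b$ be arbitrary real data, and let every Huber problem be solved exactly, with any choice of minimizer. The algorithm stops with probability one, and its output solves [L1] and [D1]. The expected number of iterations is at most*

$$4\big(3n\ln m+(n+1)(1+\log_2m)+1\big).$$

*The Huber problems solved are:*

*(a) an expected $O(n\log m)$ problems with the original data;*

*(b) an expected $n(n+1)/2+O(n\log m)$ problems with at most $m+1$ observations and $n$ unknowns;*

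*(c) an expected $O(n\log m)$ problems with $O(n^2\log 2n)$ observations and unknowns.*

*The remaining work is $O(mn^2\log 2n+n^5\log^2 2n)$ operations per Huber problem.*

*Proof:* The stopping test certifies optimality by weak duality. Every iteration that does not stop ends with a doubling step or a fixing step. By Lemmas 6 and 7, every run has at most

$$Q=3n\ln m+(n+1)(1+\log_2m)+1$$

good iterations. Each iteration is good with conditional probability at least $1/4$, so the expected number of iterations is at most $4Q$. This proves (a).

In each iteration, [C] is solved at most twice in expectation. With Lemma 3 this proves (c), and it completes the proof of termination.

Lemma 4 uses one Huber problem when it returns type I, and at most $1+\dim L$ when it returns type II. The set $L$ can only grow. A certificate of type II is therefore computed at most once for each value of $\dim L\in\{0,\dots,n\}$. This proves (b).

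Parametrizing a flat, restricting the residuals to it, and computing $V$, $\kappa$ and $\tau_0$ each take $O(mn^2)$ operations. Drawing $B$ and $R$ takes $O(mn^2\log 2n)$. Setting up the problem of Lemma 3 means eliminating at most $n+2$ equations in $O(q)$ variables, which takes $O(nq^2)$ operations. □

### 5.2 Huber Problems with at Most n + 1 Unknowns

Only the problems in Theorem 1(c) have more than $n$ unknowns. They serve to solve [C], whose size is bounded independently of $m$. We can therefore afford a slower method for [C].

The proof below uses a familiar principle from algebraic complexity: numbers of very different magnitudes behave as if they were algebraically independent (see Koiran [11]). It also uses Siegel's lemma [3, Lemma 2.9.1] in the following form. Consider a homogeneous linear system with $u$ unknowns, at most $u/2$ equations, and integer coefficients bounded in absolute value by $Z\ge1$. It has a nonzero integer solution whose entries are bounded in absolute value by $uZ$.

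**Lemma 8** *The problem of Lemma 3 can be solved with at most $3(p(k+1)+1)$ Huber problems, each with at most $2p+1$ observations and $k+1$ unknowns.*

*Proof:* Let $\theta=\min_x\max_i|f_i(x)|$ and $t_0=\max_i|f_i(0)|$. We use two operations, each costing one Huber problem.

*Approximation.* Consider the ℓ₁ objective

$$\sum_i\big(|f_i(x)-t|+|f_i(x)+t|\big)+(2p-1)|t_0-t| .$$

Its $i$th summand is $2\max\{|f_i(x)|,|t|\}$. So the objective is at least $\max_i|f_i(x)|+(2p-1)t_0$, with equality for an optimal $x$ and $t=\theta$. By (5), for any $\varepsilon>0$ one M-estimator for this objective gives a number $t$ with $\theta-\varepsilon\le t<\theta$.

*Raising.* For $t\le\theta$, apply Lemma 2 to the functions $t\pm f_i$. If it returns a point, that point is optimal and we stop. Otherwise, normalizing the multipliers gives a point of the polytope

$$\Big\{\omega^\pm\ge0:\ \sum_i(\omega_i^++\omega_i^-)=1,\ \ \sum_i(\omega_i^+-\omega_i^-)\nabla f_i=0\Big\}$$

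whose value $\sum_i(\omega_i^+-\omega_i^-)f_i(0)$ exceeds $t$. By Gaussian elimination, move to a vertex without decreasing the value. The value of this vertex lies in $(t,\theta]$. By Cramer's rule it is a ratio of determinants of order at most $k+2$. Their entries are $0$, $1$ or, up to sign, coefficients of the $f_i$.

Round $j$ approximates $\theta$ with accuracy $\varepsilon_j$ and then raises twice. Unless it stops, it produces two vertex values whose difference $\eta_j$ lies in $(0,\varepsilon_j]$.

We have $\eta_j=P_j/Q_j$, where $P_j$ and $Q_j$ are integer polynomials in the $N=p(k+1)$ coefficients of the $f_i$, and $Q_j\neq0$ at the data. Their degrees are at most $d=2(k+2)$. The absolute values of the coefficients of each sum to at most $H=2((k+2)!)^2$. Set

$$J=2((N+1)d)^N,\qquad C=J^{N+1}H^{(N+1)J},\qquad \varepsilon_1=\frac1{2J^{N+1}C},\qquad \varepsilon_{j+1}=\eta_j^{\,J}.$$

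Suppose that $N+1$ rounds are completed without stopping. Consider the $J^{N+1}$ polynomials

$$\prod_{j=1}^{N+1}P_j^{e_j}Q_j^{J-1-e_j},\qquad e\in\{0,\dots,J-1\}^{N+1}.$$

Their degrees are less than $(N+1)Jd$, so together they involve at most $((N+1)Jd)^N=J^{N+1}/2$ monomials. Their coefficients are bounded by $H^{(N+1)J}$. Siegel's lemma gives a linear relation among them with integer coefficients $z_e$, not all zero, satisfying $|z_e|\le C$. Evaluating at the data and dividing by $\prod_jQ_j^{J-1}$, we obtain

$$\sum_ez_e\eta^e=0,\qquad \eta^e=\prod_j\eta_j^{e_j}. \tag{11}$$

Among the $e$ with $z_e\ne0$, take the least in the lexicographic order that compares last coordinates first. Let $e'$ be any other exponent with $z_{e'}\ne0$, and let $j$ be the last coordinate in which the two differ. Since $\eta_{i+1}\le\eta_i^J$ and all $\eta_i<1$,

$$\eta^{e'}/\eta^e\le\eta_j\prod_{i<j}\eta_i^{-(J-1)}\le\eta_1 .$$

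Now (11) gives $1\le|z_e|\le J^{N+1}C\eta_1\le1/2$, a contradiction. □

**Theorem 2** *Under the hypotheses of Theorem 1, let [C] be solved by Lemma 8. The algorithm then solves [L1] and [D1] with an expected $O(n^4\log 2n\,\log m)$ Huber problems, each with at most $n+1$ unknowns and $2m+3$ observations. The bound on the remaining work per Huber problem is unchanged.*

*Proof:* In [C] we have $p\le\min\{q,m\}+1$ and $k\le n$. Each instance of [C] thus costs $O(n^3\log 2n)$ Huber problems, and an expected $O(n\log m)$ instances occur. The other Huber problems are as in Theorem 1(a) and (b).

Moving to a vertex takes $O(pn^3)$ operations. Each $\varepsilon_j$ is obtained by repeated squaring in $O(N\log 2N)$ operations. Both costs are within the stated bound. □

## 6 Conclusions

We have strengthened the finite termination theorem of [17] to an expected bound of $O(n^2+n\log m)$ Huber problems, again without rank or nondegeneracy assumptions. The number of problems remains logarithmic in $m$ when each is restricted to $n+1$ unknowns.

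Both results use randomization, exact arithmetic and Huber problems with auxiliary data. They do not bound the Newton steps within a Huber problem or the length of the numbers. In particular, the thresholds in Lemma 8 are far too small for floating point arithmetic, and we report no computational experiments. We leave open whether a bound polynomial in $n$ and $\log m$ holds, with comparable remaining work, when only $\gamma$ may vary from one Huber problem to the next.

## References

[1] Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C., Vuong, T.-D.: Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. Proc. 53rd ACM Symposium on Theory of Computing (2021).

[2] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. K.: Learnability and the Vapnik-Chervonenkis dimension. J. ACM *36*, 929–965 (1989).

[3] Bombieri, E., Gubler, W.: Heights in Diophantine Geometry. Cambridge University Press (2006).

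[4] Chen, B., Pınar, M. Ç.: On Newton's method for Huber's robust M-estimation problems in linear regression. BIT *38*, 674–684 (1998).

[5] Clark, D. I., Osborne, M. R.: Finite algorithms for Huber's M-estimator. SIAM J. Sci. Statist. Comput. *7*, 72–85 (1986).

[6] Clarkson, K. L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM *42*, 488–499 (1995).

[7] Fercoq, O., Gramfort, A., Salmon, J.: Mind the duality gap: safer rules for the Lasso. Proc. 32nd International Conference on Machine Learning (2015).

[8] Fischler, M. A., Bolles, R. C.: Random sample consensus. Comm. ACM *24*, 381–395 (1981).

[9] Huber, P. J.: Robust Statistics. New York: Wiley (1981).

[10] Goldman, A. J., Tucker, A. W.: Theory of linear programming. In: Linear Inequalities and Related Systems, 53–97. Princeton University Press (1956). (The source of strict complementarity, used in Section 4.2.)

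[11] Koiran, P.: Elimination of constants from machines over algebraically closed fields. J. Complexity *13*, 65–82 (1997).

[12] Li, W., Swetits, J. J.: The linear ℓ₁ estimator and the Huber M-estimator. SIAM J. Optim. *8*, 457–475 (1998).

[13] Li, Y., Tang, J., Fang, C.: Strongly polynomial linear programming in O(nm² + m⁵⁰) operations. arXiv:2612.15390 (2026).

[14] Madsen, K., Nielsen, H. B.: Finite algorithms for robust linear regression. BIT *30*, 682–699 (1990).

[15] Madsen, K., Nielsen, H. B.: A finite smoothing algorithm for linear ℓ₁ estimation. SIAM J. Optim. *3*, 223–235 (1993).

[16] OpenAI: Preprint on strongly polynomial linear programming (2026), as described in [13].

[17] Pınar, M. Ç.: Finite computation of the ℓ₁ estimator from Huber's M-estimator in linear regression. Computing (2004). DOI 10.1007/s00607-003-0035-1.

[18] Portnoy, S., Koenker, R.: The Gaussian hare and the Laplacian tortoise. Statist. Sci. *12*, 279–300 (1997).

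[19] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. *34*, 250–256 (1986).

[20] Zemel, E.: An O(n) algorithm for the linear multiple choice knapsack problem and related problems. Inform. Process. Lett. *18*, 123–128 (1984).
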